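# Sharp Regularity Thresholds for Far-Field Phase Retrieval with an Exponential Ramp Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

A known reference signal can remove the ambiguities of far-field phase retrieval. Maretzke showed that, in dimensions $m\ge2$, adding an exponential ramp on a box makes every $H^{3/2}$ object supported in that box recoverable from the Fourier modulus of the sum. In this work, we determine how much regularity is needed. Uniqueness holds in $H^s$ if and only if $s\ge1$. It also holds for all integrable objects that are $o(1/\log(1/\rho))$ at distance $\rho$ from the boundary, and it fails for objects with modulus of continuity $O(1/\log(1/\rho))$.

No $C^2$ profile on a convex body gives uniqueness in $H^s$ for $s<1$, and no smooth profile on a smooth convex body gives it for any $s$. A constant reference on a convex polygon gives uniqueness in $H^1$ exactly when at most one pair of parallel edges has a rational length ratio.

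## 1 Introduction

A detector in the far field records only the modulus of the Fourier transform of the wave leaving a specimen. For compactly supported signals in one dimension, complex zeros of the transform can be reflected in the real axis without changing these data [1, 14]. In higher dimensions, whole components of the zero set have to be reflected [2, 13]. This is much more restrictive, but it is hard to exclude for every member of a given class of objects.

In his thesis on phase contrast tomography, Maretzke achieved this by enclosing the specimen in a known reference. With the ramp $e^{x_1}$ on a box, every complex perturbation in $H^{3/2}(\mathbb R^m)$ supported in the box is determined, however large it is [10, Theorem 3.4.10]. He proposed constant references on supports without point symmetry, in particular triangles, as an alternative. His three-dimensional far-field simulations use a uniform ball [10, §§ 3.4.3, 5.1.4].

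To our knowledge, the exponent $3/2$ has not been improved. Klibanov [9] proves uniqueness for a class of smooth planar functions with additional structure. Recent work on background information, by Hohage, Novikov and Sivkin [8] and by Novikov and Xu [12], concerns references placed beside the object. For discrete images, Fienup showed that known boundary values do not ensure uniqueness [7], while Brames and Crimmins obtained uniqueness from suitable polygonal supports [4, 6].

We show that the ramp has two sharp thresholds, one in the Sobolev scale and one for the decay at the boundary. The argument of [10] finds one-dimensional slices of the transform with no zeros in a half plane. Under our hypotheses such zeros may be present. We instead follow a flipped zero as the transverse frequency grows, and bound its drift by the maximum principle. At the logarithmic threshold the zero can escape to infinity, and we construct objects for which it does. The same method decides uniqueness in $H^1$ for constant references on all convex polygons.

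Section 2 states the results. Uniqueness is proved in Section 3, and the counter-examples are constructed in Section 4.

## 2 Abstract Formulation and Main Results

Throughout, $m\ge2$ and $\langle\sigma\rangle=1+|\sigma|$. We write
$$\hat f(z)=\mathcal Ff(z)=\int f(x)e^{-iz\cdot x}\,dx,\qquad z\in\mathbb C^m,$$
with the bilinear dot product. For a convex body $K\subset\mathbb R^m$, let $\rho(x)=\operatorname{dist}(x,\mathbb R^m\setminus K)$, and define for $s\ge0$
$$H^s_K=\{h\in H^s(\mathbb R^m):\operatorname{supp}h\subset K\},$$
$$\mathcal L_K=\Big\{h\in L^1(\mathbb R^m):\ \operatorname{supp}h\subset K,\ \ \operatorname*{ess\,sup}_{\rho\le r}|h|=o\Big(\frac1{\log(1/r)}\Big)\text{ as }r\to0\Big\}.$$
The space $\mathcal L_K$ contains every Hölder continuous function supported in $K$. It imposes no regularity in the interior.

**Problem 2.1 (Phase Retrieval with a Reference).** Given a reference $b$ and a class $\mathcal A$, reconstruct $h\in\mathcal A$ from $|\mathcal F(b+h)|$ on $\mathbb R^m$.

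We say that $b$ *separates* $\mathcal A$ if these data determine every $h\in\mathcal A$ within $\mathcal A$. By analyticity, data on any nonempty open set are equivalent.

The *trivial ambiguities* are $\psi\mapsto c\,\psi(\cdot-x_0)$ and $\psi\mapsto c\,\overline{\psi(x_0-\cdot)}$ with $|c|=1$. We call $h_\pm$ an *ambiguous pair* if $b+h_+$ and $b+h_-$ have the same Fourier modulus and are not related by a trivial ambiguity.

**Theorem 2.2 (Sharp Thresholds for the Ramp).** *Let $\Omega=[0,1]\times[-1,1]^{m-1}$ and $b=e^{x_1}1_\Omega$.*

*(a) The reference $b$ separates $H^1_\Omega+\mathcal L_\Omega$.*

*(b) There is a real ambiguous pair that lies in $H^s_\Omega$ for every $s<1$.*

*(c) There are real ambiguous pairs supported in $\Omega$, of arbitrarily small supremum norm, such that*
$$|h_\pm(x)-h_\pm(x')|\le\frac{C}{\log(1/|x-x'|)}\qquad\text{for all }x,x'\in\mathbb R^m,\ 0<|x-x'|\le\tfrac12 .$$

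By (c), the $o$ in the definition of $\mathcal L_\Omega$ cannot be replaced by $O$, even if $b+h$ is required to be positive on $\Omega$.

Now let $P\subset\mathbb R^2$ be a convex polygon and $a\in\mathbb R^2$. Call a pair of parallel edges with direction $\tau$ *resonant* if $a\cdot\tau=0$ and the ratio of their lengths is rational.

**Theorem 2.3 (Characterization for Polygons).** *Let $b=e^{a\cdot x}1_P$. If $P$ has at most one resonant pair, then $b$ separates $H^1_P+\mathcal L_P$. Otherwise there is an ambiguous pair of real Lipschitz functions supported in $P$.*

In particular, a constant reference on any triangle separates $H^1_P$. For $0<c<1$, the indicator of the pentagon $\{x\in[0,1]^2:x_1+x_2\le1+c\}$ does so if and only if $c$ is irrational.

**Theorem 2.4 (Lower Bounds for General References).** *Let $K\subset\mathbb R^m$ be a convex body and $b=g1_K$ with $g\in C^2(\mathbb R^m)$.*

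*(a) There is an ambiguous pair that lies in $H^s_K$ for every $s<1$.*

*(b) If $g$ and $\partial K$ are $C^\infty$, then $H^s_K$ contains an ambiguous pair for each $s\ge0$.*

*For real $g$, the pairs can be chosen real.*

Theorem 2.2(b) is a special case of Theorem 2.4(a).

## 3 Uniqueness Theory

### 3.1 Preliminaries: Location of the Zeros

In this subsection, $b=e^{a\cdot x}1_P$ and $F=\mathcal F(b+h)$, where $h=h^{\rm S}+h^{\rm L}$ with $h^{\rm S}\in H^1_P$ and $h^{\rm L}\in\mathcal L_P$. The first lemma rests on the non-vanishing of the Laplace transform of a cone, an idea familiar from corner scattering [3].

**Lemma 3.1 (Vertex Directions).** *Suppose that $R_n=|z_n|\to\infty$ and $z_n/R_n\to w$, and that $x\mapsto\operatorname{Im}w\cdot x$ attains its maximum on $P$ at a single point. Then $F(z_n)\ne0$ for large $n$.*

**Proof.** Translate the maximizing vertex to $0$. Let $\Gamma$ be the cone spanned by the two edge vectors $\tau,\tau'$ at that vertex. For large $n$ we have $|e^{-iz_n\cdot x}|\le e^{-cR_n|x|}$ on $\Gamma$, with $c>0$. Rescaling gives
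$$R_n^2\hat b(z_n)\to b(0)\int_\Gamma e^{-iw\cdot x}dx=-\frac{b(0)\,|\det(\tau,\tau')|}{(w\cdot\tau)(w\cdot\tau')}\ne0 .$$
Since $h^{\rm L}$ is integrable and tends to zero at the vertex, $R_n^2\hat h^{\rm L}(z_n)\to0$. Finally,
$$R_n^2|\hat h^{\rm S}(z_n)|\le\int|\nabla h^{\rm S}|\,R_ne^{-cR_n|x|}dx\to0,$$
because $R_ne^{-cR_n|x|}$ tends weakly to zero in $L^2(\mathbb R^2)$. ∎

**Lemma 3.2 (Edge Directions).** *Let $\tau,\tau'$ be independent unit vectors. Write $x=t\tau+y\tau'$, $\sigma=z\cdot\tau$ and $\zeta=z\cdot\tau'$. Suppose that $y$ is maximal on $P$ along an edge of length $\ell$, and set*
$$\Lambda=\frac{2\pi}\ell(\mathbb Z\setminus\{0\})-i\,a\cdot\tau,\qquad \theta=\frac1{\log|\zeta|}+\Big(\frac{\langle\sigma\rangle}{|\zeta|}\Big)^{1/2}.$$
*For each $\varepsilon\in(0,1)$ there is $c_0\in(0,1)$ such that the zeros of $F$ with $\operatorname{Im}\zeta\ge\varepsilon|\zeta|$ and $|\sigma|\le c_0|\zeta|$ satisfy*
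$$\operatorname{dist}(\sigma,\Lambda)\le o(1)\,\langle\sigma\rangle\,\theta\qquad\text{as }|\zeta|\to\infty,\text{ uniformly in }\sigma.\tag{3.1}$$
*Moreover, $F/\hat b\to1$ if $\sigma\notin\Lambda$ is fixed and $\zeta\to i\infty$ along the imaginary axis.*

**Proof.** After a translation, the edge is $[0,\ell]\times\{0\}$ in the coordinates $(t,y)$. We omit constant factors and put $\alpha=a\cdot\tau$, $\beta=a\cdot\tau'$ and $S=[0,\ell]\times(-\infty,0]$. For some $\kappa$, the symmetric difference of $P$ and $S$ lies in
$$\{y\le0,\ \operatorname{dist}(t,\{0,\ell\})\le\kappa|y|\}.$$
Let $t_*=\ell$ if $\operatorname{Im}\sigma\ge0$ and $t_*=0$ otherwise, and put $W=e^{t_*\operatorname{Im}\sigma}$. If $4\kappa c_0\le\varepsilon$, then on $P\cup S$
$$|e^{-i\sigma t-i\zeta y}|\le W\exp\big(-|\operatorname{Im}\sigma||t-t_*|-\tfrac\varepsilon2|\zeta||y|\big).\tag{3.2}$$
The symmetric difference has width $O(|y|)$ at height $y$. Hence
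$$\hat b=\frac{E(\sigma)}{\beta-i\zeta}+O\Big(\frac W{|\zeta|^2}\Big),\qquad E(\sigma)=\frac{e^{(\alpha-i\sigma)\ell}-1}{\alpha-i\sigma}.\tag{3.3}$$
The zero set of $E$ is $\Lambda$. With $d=\operatorname{dist}(\sigma,\Lambda)$, the explicit formula gives $|E(\sigma)|\ge cW\min(1,d)/\langle\sigma\rangle$.

To estimate $\hat h$, write $i\zeta\hat h^{\rm S}=\mathcal F(\partial_yh^{\rm S})$ and split the integrals at $|y|=|\zeta|^{-1/2}$. By (3.2), the parts with larger $|y|$ are $O(We^{-\varepsilon|\zeta|^{1/2}/2})$. In the remaining layer, $h^{\rm L}=o(1/\log|\zeta|)$ uniformly, and the $L^2$ norm of $\partial_yh^{\rm S}$ is $o(1)$. We integrate (3.2) for $h^{\rm L}$ and use Cauchy–Schwarz for $h^{\rm S}$, obtaining
$$|\zeta\hat h|\le o(1)W\Big(\frac1{\langle\operatorname{Im}\sigma\rangle\log|\zeta|}+\frac1{(\langle\operatorname{Im}\sigma\rangle|\zeta|)^{1/2}}\Big)\le o(1)\frac{W\theta}{\langle\operatorname{Im}\sigma\rangle}.\tag{3.4}$$
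The last assertion of the lemma follows from (3.3) and (3.4). At a zero of $F$, they give
$$\min(1,d)\le C\frac{\langle\sigma\rangle}{|\zeta|}+o(1)\frac{\langle\sigma\rangle\theta}{\langle\operatorname{Im}\sigma\rangle}.$$
If $d\le1$, this implies (3.1), since $1/|\zeta|=o(\theta)$. To cover $d>1$, decrease $c_0$ so that the first term on the right is at most $1/2$ for large $|\zeta|$. Then $\langle\operatorname{Im}\sigma\rangle\le o(1)\langle\sigma\rangle\theta$, and (3.1) follows from $d\le C\langle\operatorname{Im}\sigma\rangle$. ∎

### 3.2 Propagation of Zeros

By an *analytic curve* we mean a closed analytic subset $Z\subset\mathbb C^2$ of pure dimension one. We use the maximum principle on such sets [5]: if $\phi$ is pluriharmonic in a bounded open set $G$ and continuous on $\overline G$, then its maximum over $Z\cap\overline G$ is attained on $Z\cap\partial G$.

Set $q=3/2$ and
$$D_k=\{\eta:|\eta-iq^k|\le q^k/2\},\qquad B_k=\{\eta:|\eta-iq^k|<q^k/4\}.$$
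On $D_k$ we have $q^k/2\le\operatorname{Im}\eta\le|\eta|\le 3q^k/2$ and $\operatorname{Im}\eta\ge|\eta|/2$. The next lemma says that a curve confined to a thin horizontal strip in $\sigma$ can be followed from $B_k$ to $B_{k+1}$ with little drift.

**Lemma 3.3 (Propagation).** *There is an absolute constant $L\ge1$ with the following property. Let $Z$ be an analytic curve, $\delta>0$, and $(\sigma_0,\eta_0)\in Z$ with $\eta_0\in B_k$. Suppose that*
$$|\operatorname{Im}(\sigma-\sigma_0)|\le\delta\quad\text{for all }(\sigma,\eta)\in Z\text{ with }\eta\in D_k,\ |\sigma-\sigma_0|\le L\delta .$$
*Then $Z$ contains a point with $\eta\in D_k\cap B_{k+1}$ and $|\sigma-\sigma_0|\le L\delta$.*

**Proof.** We may assume $k=0$, $\sigma_0=0$ and $\delta=1$. The disc $B_1$ contains an arc of $\partial D_0$. Let $\omega$ be the Poisson integral in $D_0$ of a nonnegative continuous bump on that arc, scaled so that $\omega\ge2$ on $B_0$. Put $L^2=2+\max\omega$.

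Apply the maximum principle on $\{|\sigma|\le L\}\times D_0$ to
$$\phi=\omega(\eta)-\operatorname{Re}\sigma^2=\omega(\eta)-|\sigma|^2+2(\operatorname{Im}\sigma)^2 .$$
We have $\phi(0,\eta_0)\ge2$. At points of $Z$ with $|\sigma|=L$ we have $\phi\le0$, and at those with $\eta\in\partial D_0\setminus B_1$ we have $\phi\le1$. The maximum is therefore attained at a point with $\eta\in\partial D_0\cap B_1$. ∎

### 3.3 Uniqueness for Polygons

**Proof of the first assertion of Theorem 2.3.** Let $F_j=\mathcal F(b+h_j)$, where $h_1,h_2\in H^1_P+\mathcal L_P$ and $|F_1|=|F_2|$ on $\mathbb R^2$. By Lemma 3.1, neither function vanishes identically. The meromorphic function $Q=F_1/F_2$ satisfies $Q(z)\overline{Q(\bar z)}=1$.

Let $Z$ be the support of the divisor of $Q$, that is, the set of flipped zeros. It is empty or an analytic curve, and
$$F_1F_2=0\text{ on }Z,\qquad z\in Z\iff\bar z\in Z.$$
Thus the lemmas of § 3.1 apply to both $z$ and $\bar z$ whenever $z\in Z$.

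Let $\tau_0$ be a unit vector along the resonant pair, or along any edge if there is no such pair. Let $\tau_1$ be the outer unit normal of an edge parallel to $\tau_0$. Put $\eta=z\cdot\tau_0$ and $\xi=z\cdot\tau_1$. We claim that
$$Z\cap\{\eta\in B_k\}=\emptyset\quad\text{for all large }k.\tag{3.5}$$
In Steps 1–3 we assume the contrary and find a resonant pair not parallel to $\tau_0$.

*Step 1: reduction to $|z|=O(q^k)$.* Apply Lemma 3.2 with $(\tau,\tau')=(\tau_0,\tau_1)$ and $\varepsilon=1/(16L)$ to whichever of $z,\bar z$ has $\operatorname{Im}\xi\ge0$. For $\eta\in D_k$, both $\eta$ and $\bar\eta$ have distance at least $|\eta|/2-C$ from $\Lambda$. This is incompatible with (3.1) for large $k$. So there is $M$ such that, for large $k$,
$$z\in Z,\quad \eta\in D_k,\quad|\xi|\ge Mq^k/2\quad\Longrightarrow\quad|\operatorname{Im}\xi|\le|\xi|/(16L).$$
Suppose that $(\xi_0,\eta_0)\in Z$, $\eta_0\in B_k$ and $|\xi_0|\ge Mq^k$. Then Lemma 3.3 applies with $\delta=|\xi_0|/(4L)$ and gives a point over $B_{k+1}$ with $|\xi|\le\frac54|\xi_0|$. Since $5/4<q$, repetition produces points of $Z$ with $\eta\in B_k$ and $|\xi|\le Mq^k$ for arbitrarily large $k$.

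*Step 2: approach to an edge normal.* Let $\mathcal E$ contain one unit vector for each pair of parallel edges not parallel to $\tau_0$. Consider any sequence in $Z$ with $\eta\in D_k$, $|z|=O(q^k)$ and $k\to\infty$. Every limit $w$ of $z/|z|$ has $\operatorname{Im}w\cdot\tau_0>0$. By Lemma 3.1, both $\operatorname{Im}w$ and $-\operatorname{Im}w$ are outer normals of edges. Hence $\mathcal E\neq\emptyset$, and along the sequence
$$\min_{\tau\in\mathcal E}|\operatorname{Im}z\cdot\tau|=o(q^k).\tag{3.6}$$

We can therefore fix $\tau\in\mathcal E$ and $N\ge1$ such that, with $\sigma=z\cdot\tau$, a subsequence of the points from Step 1 satisfies $|\sigma|\le Nq^k$ and $\operatorname{Im}\sigma=o(q^k)$. We now use the coordinates $(\sigma,\eta)$.

There is $c_1\in(0,\frac12)$ such that $|\operatorname{Im}\sigma|+|\operatorname{Im}z\cdot\tau'|\ge2c_1q^k$ for all $\eta\in D_k$ and $\tau'\in\mathcal E\setminus\{\tau\}$. By (3.6), for each $\varepsilon>0$ and all large $k$,
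$$z\in Z,\quad\eta\in D_k,\quad|\sigma|\le(N+1)q^k,\quad|\operatorname{Im}\sigma|\le c_1q^k\quad\Longrightarrow\quad|\operatorname{Im}\sigma|\le\varepsilon q^k .$$
Let $(2L+1)\varepsilon\le c_1$. At a point of $Z$ over $B_k$ with $|\sigma_k|\le Nq^k$ and $|\operatorname{Im}\sigma_k|\le\varepsilon q^k$, Lemma 3.3 applies with $\delta=2\varepsilon q^k$. The new point satisfies
$$\frac{|\sigma_{k+1}|}{q^{k+1}}\le\frac23\Big(\frac{|\sigma_k|}{q^k}+2L\varepsilon\Big),$$
and it satisfies the same two conditions at level $k+1$. Iteration gives $\limsup|\sigma_k|/q^k\le4L\varepsilon$. Since $\varepsilon$ is arbitrary, $Z$ has points over $B_k$ with $k$ arbitrarily large and $\langle\sigma\rangle/q^k$ arbitrarily small.

*Step 3: convergence to a common zero.* Let $\ell_\pm$ be the lengths of the edges parallel to $\tau$ on the sides $\pm\tau_0$, and set
$$\Lambda_\pm=\frac{2\pi}{\ell_\pm}(\mathbb Z\setminus\{0\})\mp i\,a\cdot\tau .$$
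Apply Lemma 3.2, with $\varepsilon=1/2$, to $z$ with $\tau'=\tau_0$ and to $\bar z$ with $\tau'=-\tau_0$. We obtain $c_0\in(0,1)$ and positive numbers $\varepsilon_k\to0$ such that, for large $k$,
$$\operatorname{dist}(\sigma,\Lambda_\pm)\le\varepsilon_k\langle\sigma\rangle\Big(\frac1k+\Big(\frac{\langle\sigma\rangle}{q^k}\Big)^{1/2}\Big)\tag{3.7}$$
whenever $z\in Z$, $\eta\in D_k$ and $|\sigma|\le c_0q^k/2$.

By Step 2, we may start at a point of $Z$ over $B_k$ with $\langle\sigma_k\rangle\le c_0q^k/4$, where $k$ is so large that $16L\varepsilon_j\le1$ for all $j\ge k$. Put
$$\delta_k=4\varepsilon_k\langle\sigma_k\rangle\Big(\frac1k+\Big(\frac{\langle\sigma_k\rangle}{q^k}\Big)^{1/2}\Big).$$
Then $L\delta_k\le8L\varepsilon_k\langle\sigma_k\rangle\le\langle\sigma_k\rangle/2$. By (3.7), all points of $Z$ over $D_k$ with $|\sigma-\sigma_k|\le L\delta_k$ have $\operatorname{dist}(\sigma,\Lambda_\pm)\le\delta_k/2$.

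As $\Lambda_+$ lies on a horizontal line, Lemma 3.3 applies. It gives a point over $B_{k+1}$ with
$$|\sigma_{k+1}-\sigma_k|\le L\delta_k,\qquad\langle\sigma_{k+1}\rangle\le\tfrac32\langle\sigma_k\rangle\le c_0q^{k+1}/4.$$
The construction therefore continues indefinitely.

From $\langle\sigma_{k+1}\rangle\le(1+8L\varepsilon_k)\langle\sigma_k\rangle$ we get $\langle\sigma_k\rangle=e^{o(k)}$. So the square root in $\delta_k$ is eventually below $1/k$, and the recursion improves to
$$\langle\sigma_{k+1}\rangle\le(1+8L\varepsilon_k/k)\langle\sigma_k\rangle .$$
Thus $\langle\sigma_k\rangle=k^{o(1)}$ and $\delta_k\to0$. Both the increments of $\sigma_k$ and its distances to $\Lambda_\pm$ tend to zero. Since these sets are uniformly discrete, $\sigma_k$ converges to a point of $\Lambda_+\cap\Lambda_-$.

Such a point exists only if $a\cdot\tau=0$ and $\ell_+/\ell_-\in\mathbb Q$. This contradicts the choice of $\tau_0$ and proves (3.5).

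*Step 4: conclusion.* Fix a large $k$ and $\eta\in B_k$. By (3.5), the function $\xi\mapsto Q(\xi,\eta)$ is entire and has no zeros. By the last assertion of Lemma 3.2, with $(\tau,\tau')=(\tau_0,\tau_1)$, neither $F_j(\cdot,\eta)$ vanishes identically, and $Q(\xi,\eta)\to1$ as $\xi\to i\infty$.

The functions $F_j(\cdot,\eta)$ have exponential type and the same zeros. Hadamard's theorem gives $Q(\xi,\eta)=e^{\alpha+\beta\xi}$, and the limit forces $Q(\cdot,\eta)\equiv1$. Hence $F_1=F_2$ on an open set, and $h_1=h_2$. ∎

### 3.4 Uniqueness in Higher Dimensions

**Proof of Theorem 2.2(a).** For $m=2$ we have $a=(1,0)$, so only the vertical edges are resonant and § 3.3 applies.

For $m>2$ we use the reduction of [10, Appendix B]. Take the Fourier transform in $x_3,\dots,x_m$ at a frequency in $(-\pi,\pi)^{m-2}$. This turns $b$ into a nonzero multiple of the planar ramp, and it maps $H^1_\Omega$ and $\mathcal L_\Omega$ into their planar counterparts. So two solutions have the same partial transforms for an open set of frequencies. By analyticity they coincide. ∎

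## 4 Counter-Examples

### 4.1 Flipping a Polynomial Factor

Applying a constant-coefficient operator and its adjoint to the same function gives equal Fourier moduli. This device, with the non-triviality test below, is used by Novikov and Xu [11, 12]. Our task is to make both resulting functions match a prescribed reference at the boundary.

**Lemma 4.1 (Construction of Ambiguous Pairs).** *Let $T\ne0$ be a constant-coefficient differential operator with real, even symbol. Let $\mathcal A$ be a vector space of integrable functions supported in $K$ that contains $C_c^\infty(\operatorname{int}K)$. Suppose that $u\in L^2$ is supported in $K$ and that $Tu-b$ and $\partial_1u$ belong to $\mathcal A$. Then $\mathcal A$ contains an ambiguous pair, which is real if $u$ and $b$ are real.*

**Proof.** Put $h_\pm=Tu-b\pm\partial_1u$. Then
$$\mathcal F(b+h_\pm)=(T(\xi)\pm i\xi_1)\hat u,$$
so the moduli agree. If $u\ne0$, the quotient of these transforms is a nonconstant rational function, which excludes a translation with a phase factor. A relation by conjugate reflection would imply $u=c\,\overline{u(x_0-\cdot)}$ with $|c|=1$ and $x_0\in2K$.

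Choose a real $\varphi\in C_c^\infty(\operatorname{int}K)$ such that $|\varphi|$ has no centre of symmetry. By compactness of the set of parameters $(c,x_0)$, the function $\varphi+u/n$ has no such symmetry for large $n$. It suffices to replace $u$ by $u+n\varphi$. ∎

### 4.2 General Convex References

**Proof of Theorem 2.4(a).** We take $T=\Delta$. The function $\rho$ is concave on $K$, with $|\nabla\rho|=1$ almost everywhere in $K$. So $\mu=-\Delta\rho$ is a nonnegative measure on $\operatorname{int}K$. It satisfies
$$\mu(B(x,r))\le Cr^{m-1}\ \text{ if }B(x,2r)\subset K,\qquad\mu(\{r\le\rho\le2r\})\le Cr.\tag{4.1}$$
The first bound follows by testing with a cutoff function.

For the second, let $A(t)$ be the surface area of the convex set $K\cap\{\rho\ge t\}$, and let $r_0$ be the inradius. For $t<r_0$, this set contains a translate of $(1-t/r_0)K$. Monotonicity of surface area gives $|A(t)-A(0)|\le Ct$ for all $t\geq0$. Fix $\gamma\in C_c^\infty(0,\infty)$ with $\gamma\ge1_{[1,2]}$. Integration by parts and the coarea formula give
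$$\int\gamma(\rho/r)\,d\mu=\int\gamma'(t)\big(A(rt)-A(0)\big)\,dt\le Cr .$$

Let $w=g\rho^2/2$. Since $\nabla w=O(\rho)$, no boundary term arises in $\Delta w$. Thus $\Delta w=b+f$ on $\mathbb R^m$, where
$$f=-g\rho\,\mu+2\rho\,\nabla g\cdot\nabla\rho+\tfrac12\rho^2\Delta g$$
is a finite measure on $\operatorname{int}K$. Let $f_n$ be its restriction to $\{2^{-n}<\rho\le2^{1-n}\}$. By (4.1),
$$|f_n|(\mathbb R^m)\le C4^{-n},\qquad\sup_x|f_n|\big(B(x,2^{-n-2})\big)\le C2^{-nm}.\tag{4.2}$$

We smooth each $f_n$ at its own scale. Let $\varphi\in C_c^\infty(B(0,\frac14))$ be real and radial with integral one, and let $\Phi$ be the fundamental solution of $\Delta$. By the mean value property, the integrable function $V=\Phi-\Phi*\varphi$ is supported in $B(0,\frac14)$. Set
$$\varphi_n=2^{nm}\varphi(2^n\cdot),\qquad V_n=2^{n(m-2)}V(2^n\cdot),\qquad u=w-\sum_nf_n*V_n .$$
The sum converges in $L^1$, the function $u$ is supported in $K$, and
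$$\Delta u-b=\sum_nh_n,\qquad h_n=f_n*\varphi_n .$$

By (4.2), both $h_n$ and $2^{-n}\nabla h_n$ have $L^1$ norm $O(4^{-n})$ and supremum norm $O(1)$. Their $L^2$ norms are therefore $O(2^{-n})$, and interpolation gives
$$\|h_n\|_{H^s}\le C2^{-n(1-s)},\qquad0\le s\le1 .$$
So $\Delta u-b\in H^s_K$ for all $s<1$. As $u$ has compact support and $\Delta u\in L^2$, we also have $u\in H^2_K$. Lemma 4.1 applies with $\mathcal A=\bigcap_{s<1}H^s_K$. ∎

**Proof of Theorem 2.4(b).** Choose $N$ with $2N-1\ge s$. Modify $\rho$ away from the boundary so that it is smooth on $K$ and positive inside. For $c\in C^\infty(K)$ and $j\ge0$,
$$\Delta^N(c\rho^{2N+j})-\frac{(2N+j)!}{j!}\,c\rho^j\in\rho^{j+1}C^\infty(K).$$
We can thus choose $c_0,\dots,c_{2N-1}$ successively so that $u=\sum_jc_j\rho^{2N+j}$ satisfies $\Delta^Nu-g\in\rho^{2N}C^\infty(K)$. Functions in $\rho^{2N}C^\infty(K)$ extend by zero to elements of $H^{2N}_K$. Lemma 4.1 applies with $T=\Delta^N$. ∎

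### 4.3 Polygons with Two Resonant Pairs

**Proof of the second assertion of Theorem 2.3.** Two resonant pairs force $a=0$. After a linear change of variables, they are horizontal and vertical in coordinates $(x,y)$. Choose $\lambda>0$ such that both horizontal edges have lengths in $(2\pi/\lambda)\mathbb Z$. Choose $\mu>0$ likewise for the vertical edges, and let
$$T=(\partial_x^2+\lambda^2)(\partial_y^2+\mu^2).$$
The functions $G_\lambda^\pm(x)=\pm\lambda^{-1}\sin(\lambda x)1_{\{\pm x>0\}}$ are fundamental solutions of $\partial_x^2+\lambda^2$. For $\alpha\in\{+,-\}^2$, put
$$u_\alpha=1_P*(G_\lambda^{\alpha_1}\otimes G_\mu^{\alpha_2}),\qquad\text{so that}\quad Tu_\alpha=1_P .$$

For $i,j\le2$, the derivative $\partial_x^i\partial_y^ju_\alpha$ is a linear combination of three kinds of terms:

- the function $1_P$;
- convolutions of $1_P$ with functions of locally bounded variation;
- integrals of smooth kernels along a horizontal or vertical chord of $P$, truncated at $(x,y)$.

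All of these are locally bounded in $\mathbb R^2$ and locally Lipschitz in $\operatorname{int}P$.

Let $\Gamma_{++}$ be the open boundary arc formed by the left edge, the bottom edge and the edges between them. Let $O_{++}$ be the intersection of the open inner half planes of all other edges. The support of $u_{++}$ lies in $P+[0,\infty)^2$, and hence in the closed inner half planes of the edges of $\Gamma_{++}$. Thus
$$O_{++}\cap\operatorname{supp}u_{++}\subset P,\qquad O_{++}\cap\partial P=\Gamma_{++}.$$
Define $\Gamma_\alpha$ and $O_\alpha$ for the other signs in the same way. The sets $O_\alpha$ cover $P$. Take real $\chi_\alpha\in C_c^\infty(O_\alpha)$ with sum one near $P$, and set $u=\sum\chi_\alpha u_\alpha$. Then $u$ is supported in $P$, and $\partial_xu$ is Lipschitz.

It remains to show that $Tu-1_P$ is locally Lipschitz. In $\operatorname{int}P$ this follows from the Leibniz rule. Near a boundary point lying on only one arc $\Gamma_\alpha$, we have $u=u_\alpha$, so $Tu-1_P=0$.

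The other boundary points are interior points of the four resonant edges. Consider the bottom edge, placed at $y=0$. Near such a point,
$$Tu-1_P=T\big(\chi_{++}(u_{++}-u_{-+})\big).$$
For small $y\ge0$, the horizontal section of $P$ is $[l(y),r(y)]$ with $l,r$ affine, and
$$(u_{++}-u_{-+})(x,y)=\int_0^y\frac{\sin\mu(y-y')}\mu\int_{l(y')}^{r(y')}\frac{\sin\lambda(x-x')}\lambda\,dx'\,dy'.$$
The inner integral vanishes at $y'=0$ by the choice of $\lambda$. So the difference is $\max(y,0)^3$ times a smooth function, and $Tu-1_P$ is $\max(y,0)$ times a smooth function. The other three edges are treated in the same way. Lemma 4.1 completes the proof. ∎

### 4.4 The Logarithmic Threshold

We now flip a factor $M(\eta)-\xi^2+i\xi$, where $M$ is real and meromorphic. It is designed so that its zeros $\xi$ drift like $\log|\eta|$, which Step 3 of § 3.3 excludes for the class $\mathcal L_\Omega$. The poles of $M$ are placed at zeros of the transform of the box, so that the support is preserved.

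**Proof of Theorem 2.2(c).** After an affine change of the transverse variables, $\Omega=[0,1]\times J$ with $J=[0,2\pi]^{m-1}$. Write $x=(t,y)$, with dual variables $(\xi,\eta)$. For a function $f$ on $J$, extended by zero, define
$$f^\sharp(\eta)=\hat f(\eta)/\hat1_J(\eta),\qquad\eta\in(\mathbb R\setminus\mathbb Z)^{m-1}.$$
In one variable, $(\cos\nu y)^\sharp=\eta^2/(\eta^2-\nu^2)$ for integers $\nu$.

*Step 1: cutoffs with a product formula.* Let $I_n=\mathbb Z\cap[4^n,2\cdot4^n)$. For $0\le n<n'$, define on $[0,2\pi]$
$$p_n(y)=4^{-n}\sum_{\nu\in I_n}(1-\cos\nu y),$$
$$r_{n,n'}(y)=4^{-n-n'}\sum_{\nu\in I_n,\ \mu\in I_{n'}}\frac{\nu^2}{\mu^2-\nu^2}(\cos\mu y-\cos\nu y).$$
These functions vanish at both endpoints. Averaging the identity
$$\frac{\nu^2}{\nu^2-\eta^2}\Big(\frac{\mu^2}{\mu^2-\eta^2}-1\Big)=\frac{\nu^2}{\mu^2-\nu^2}\Big(\frac{\eta^2}{\eta^2-\mu^2}-\frac{\eta^2}{\eta^2-\nu^2}\Big)$$
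gives $p_n^\sharp p_{n'}^\sharp=(p_n+r_{n,n'})^\sharp$.

Let $d=\min(y,2\pi-y)$ and $\beta_n(y)=\min(4^nd,(4^nd)^{-1})$. Sums of $\cos\nu y$ over intervals of integers are $O(1/d)$. Hence
$$0\le p_n\le2,\qquad|p_n'|\le2\cdot4^n,\qquad|1-p_n|\le C(4^nd)^{-1}.$$
The weights $\nu^2/(\mu^2-\nu^2)$ are $O(16^{n-n'})$ and monotone in each index. Direct estimation of the derivative, and Abel summation for the function, give
$$|r_{n,n'}'|\le C4^{n-n'}4^n,\qquad |r_{n,n'}|\le C16^{n-n'}\min\big(4^{n'}d,(4^nd)^{-1}\big)\le C4^{n-n'}\beta_n .$$

On $J$, define the tensor products
$$\Pi_n=p_n^{\otimes(m-1)},\qquad R_{n,n'}=(p_n+r_{n,n'})^{\otimes(m-1)}-\Pi_n,$$
with $\Pi_{-1}=R_{-1,n'}=0$. They vanish on $\partial J$ and satisfy
$$\Pi_n^\sharp\,\Pi_{n'}^\sharp=(\Pi_n+R_{n,n'})^\sharp\qquad(n<n').\tag{4.3}$$
Let $\|f\|_n$ be the least constant $c$ such that $|f(y)|\le c\sum_i\beta_n(y_i)$ and $|\nabla f|\le c\,4^n$ on $J$. Consecutive norms differ by a factor of at most four. Expanding the tensor products yields
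$$\|\Pi_n-\Pi_{n-1}\|_n\le C,\qquad\|R_{n,n'}\|_n\le C4^{n-n'}.\tag{4.4}$$

For $j\ge0$ and $l\ge1$, put $\phi_j=\Pi_{2j+1}-\Pi_{2j-1}$ and
$$\phi_{j,l}=\begin{cases}R_{2l,2j-1}-R_{2l,2j+1},&l<j,\\ \Pi_{2j-1}-\Pi_{2j}+R_{2j-1,2j}-R_{2j,2j+1},&l=j,\\ R_{2j-1,2l}-R_{2j+1,2l},&l>j.\end{cases}$$
By (4.3) and (4.4),
$$\phi_{j,l}^\sharp=(1_{\{l>j\}}-\Pi_{2l}^\sharp)\,\phi_j^\sharp,\qquad\|\phi_j\|_{2j}\le C,\qquad\|\phi_{j,l}\|_{2\min(j,l)}\le C16^{-|j-l|}.\tag{4.5}$$

*Step 2: profiles along the ramp.* Fix $\lambda_0\ge1$. All constants below are independent of it. Put $\lambda_j=\lambda_0+j$ and $\gamma_l=\lambda_l^2-\lambda_{l-1}^2$. The function
$$w_j(t)=\frac{e^t-\cos\lambda_jt-\lambda_j^{-1}\sin\lambda_jt}{1+\lambda_j^2}$$
solves $w_j''+\lambda_j^2w_j=e^t$ with $w_j(0)=w_j'(0)=0$. Fix a real smooth $\chi$ equal to one near $0$ and to zero near $1$. On $[0,1]$, set
$$v_j(t)=\chi(t)w_j(t)+(1-\chi(t))\,e\,w_j(t-1),\qquad f_j=v_j''+\lambda_j^2v_j-e^t .$$
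Then $v_j$, $v_j'$ and $f_j$ vanish at both endpoints. Only terms containing derivatives of $\chi$ remain in $f_j$, so
$$|v_j|\le C\lambda_j^{-2},\qquad|v_j'|+|f_j|\le C\lambda_j^{-1},\qquad|v_j''|+|f_j'|\le C.\tag{4.6}$$

*Step 3: the pair and its regularity.* Define $h_\pm=0$ outside $\Omega$, and on $\Omega$ let
$$h_\pm(t,y)=\sum_{j\ge0}(f_j\pm v_j')(t)\,\phi_j(y)+\sum_{j\ge0,\ l\ge1}\gamma_l\,v_j(t)\,\phi_{j,l}(y).$$
Every term is real and vanishes on $\partial\Omega$. Let $G_n^\pm$ collect the term $j=n$ of the first sum and the terms with $\min(j,l)=n$ of the second. Since $\gamma_l\le2(1+|j-l|)\lambda_j$, the bounds (4.5) and (4.6) give
$$|G_n^\pm|\le\frac C{\lambda_n}\sum_i\beta_{2n}(y_i),\qquad\operatorname{Lip}(G_n^\pm)\le C16^n .$$
The first estimate also holds for the sum of the absolute values of the collected terms.

As $\sum_n\beta_{2n}\le C$ uniformly, the series converge absolutely and uniformly, with $\sum_{n\ge N}|G_n^\pm|\le C/\lambda_N$. Consequently $\|h_\pm\|_\infty\le C/\lambda_0$, and for every $N\ge0$
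$$|h_\pm(x)-h_\pm(x')|\le C16^N|x-x'|+\frac C{N+1}.$$
Choosing $16^N$ comparable to $|x-x'|^{-1/2}$ gives the stated modulus of continuity.

*Step 4: equality of the data.* For fixed $\eta\in(\mathbb R\setminus\mathbb Z)^{m-1}$, we have $1-\Pi_n^\sharp(\eta)=O(16^{-n})$. So $\sum_j\phi_j^\sharp=1$, and
$$M(\eta)=\lambda_0^2+\sum_{l\ge1}\gamma_l\big(1-\Pi_{2l}^\sharp(\eta)\big)$$
converges to a real number. By (4.5),
$$\sum_l\gamma_l\hat\phi_{j,l}=(M-\lambda_j^2)\hat\phi_j .$$
The endpoint conditions on $v_j$ give $\mathcal F(e^t1_{[0,1]})+\hat f_j=(\lambda_j^2-\xi^2)\hat v_j$. Transforming term by term, we obtain
$$\mathcal F(b+h_\pm)(\xi,\eta)=\big(M(\eta)-\xi^2\pm i\xi\big)\,U(\xi,\eta),\qquad U=\sum_j\hat v_j(\xi)\hat\phi_j(\eta).$$
The two moduli agree almost everywhere, and hence everywhere.

If $h_+=h_-$, then $U=0$ almost everywhere and $b=-h_+$. This is impossible because $h_+$ is continuous. For large $\lambda_0$, both $b+h_\pm$ are positive on $\Omega$ and equal $e^t$ on $\partial\Omega$. A trivial ambiguity relating them must preserve $\Omega$ and these boundary values, so it is the identity. Thus $h_\pm$ is an ambiguous pair, and its supremum norm tends to zero as $\lambda_0\to\infty$. ∎

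## 5 Summary and Conclusions

The exponent $3/2$ in the far-field uniqueness theorem of [10] can be lowered to $1$ in every dimension $m\ge2$. It cannot be lowered further, either for the ramp or for any other $C^2$ profile on a convex body. For the ramp, Sobolev regularity can also be replaced by decay at the boundary, with a sharp transition between $o(1/\log(1/\rho))$ and $O(1/\log(1/\rho))$.

The triangular reference proposed in [10] attains the optimal exponent. Lack of point symmetry alone is not sufficient, however. Smooth convex supports admit non-trivial ambiguities in every $H^s$, and for convex polygons uniqueness in $H^1$ depends on the arithmetic of the edge lengths.

These results concern uniqueness for all objects of a class from exact data. They give no stability estimate, and they do not conflict with the successful reconstruction of particular objects from a spherical reference in [10]. We have not determined which polygons with two or more resonant pairs regain uniqueness at a higher exponent, or which polytopes in dimensions $m\ge3$ admit a constant reference separating $H^1$.
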